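\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\re}{\mathrm{Re}\,}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Wasserstein continuity bound for the entropy of classical states of quantum oscillators and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find how much the von Neumann entropy of a mixture of $m$-mode coherent states can change when its representing measure is moved by at most $\sqrt m\,\delta$ in the quadratic Wasserstein distance. If the entropy is finite, the largest change is $\,m\max_{r\geq0}[g((r+\delta)^2)-g(r^2)]$, where $g(N)$ is the entropy of the thermal state with $N$ quanta on average. It is attained by a pair of thermal states. No energy constraint is needed, and the optimal Lipschitz constant is $1.609\ldots\times\sqrt m$.

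We also solve the problem for mixtures of displaced thermal states of a fixed temperature, and allow the mixing variable to be correlated with another quantum system. Applications concern local lower bounds, the relative entropy to a thermal state, the conditional entropy and the mutual information of such mixtures.
\end{abstract}

\tableofcontents

\section{Introduction}

The quasi-classical form of the Alicki-Fannes-Winter technique was developed by Shirokov in \cite{LCB,LLB} and optimised in \cite{AFW}. It applies to mixtures of a fixed family of states, and it estimates the variation of an entropic characteristic through the total variation distance between the representing measures. Its basic noncommutative example (\cite[Section 4.5]{LCB}, \cite[Section 5.2]{AFW}) is the set of \emph{classical states} of an $m$-mode oscillator,
$$
\rho=\int_{\CC^m}|z\rangle\langle z|\,\mu_\rho(dz),
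$$
where $|z\rangle$ are the coherent vectors and $\mu_\rho$ is a probability measure.

In this example the technique needs an energy constraint, and it does not use the geometry of the phase space. A Gaussian measure and any discretization of it, however fine, are at total variation distance one. This suggests the following question: \emph{how much can the entropy of a classical state change if its representing measure is transported over a given distance?}

We answer it for the quadratic Wasserstein distance $W_2$. Write $g(N)=(N+1)\ln(N+1)-N\ln N$. We prove that if $\rho$ and $\sigma$ are classical states, $S(\rho)<+\infty$ and $W_2(\mu_\rho,\mu_\sigma)\leq\sqrt m\,\delta$, then
\begin{equation}\label{intro}
|S(\rho)-S(\sigma)|\leq m\max_{r\geq0}\left[g((r+\delta)^2)-g(r^2)\right]\leq\kappa_0m\delta,\qquad\kappa_0=1.609\ldots
\end{equation}
The first bound is attained for every $m$ and $\delta$, and $\kappa_0$ cannot be decreased. The states may have infinite energy, and the modes may have arbitrary classical correlations. Theorem \ref{main} contains (\ref{intro}) together with its extension to displaced thermal states and to mixtures correlated with another quantum system.

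The closest earlier quantum results known to us use energy constraints. Ensembles of coherent states are compared by a Kantorovich-type distance in \cite[Section 6.2]{AOE}. One can also estimate the trace distance by $W_2$ and apply the optimal one-mode bound of Becker, Datta and Jabbour \cite{BDJ}. For mean energy $E$ and small $\delta$ this gives a bound of order $\delta\ln(E/\delta^2)$. Inequality (\ref{intro}) removes both the energy and the logarithm.

For the differential entropy of probability densities, Lipschitz bounds in $W_2$ are due to Polyanskiy and Wu \cite{PW}, under regularity and moment conditions, and to Goldfeld, Greenewald, Nuradha and Reeves \cite[Lemma 1]{GGNR}, in terms of the Fisher information. For spin systems, De Palma and Trevisan \cite[Theorem 9.1]{DT} bound the entropy difference per site by the quantum $W_1$ distance per site and the local dimension.

Our proof has two ingredients. The first is an inequality for the gradient of the entropy with respect to the amplitudes $z$, in which the energy cancels (Lemma \ref{key}). The second is a curved path between the two ensembles, chosen so that this inequality can be integrated without loss. The gradient is built from the commutator $[a,\ln\rho]$, which is familiar from the work of K\"onig and Smith \cite{KS} and of Carlen and Maas \cite{CM}. The weighted integral in Lemma \ref{key} is a variant of the tilted logarithmic mean used in \cite{CM}.

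Section 3 contains the general results, and Sections 4 and 5 contain applications.

\section{Preliminaries}

All Hilbert spaces are separable. The von Neumann entropy $S(\rho)=-\Tr\rho\ln\rho$ takes values in $[0,+\infty]$ and is lower semicontinuous. For a finite mixture it satisfies
\begin{equation}\label{LAA}
\sum_kp_kS(\rho_k)\leq S\Bigl(\sum_kp_k\rho_k\Bigr)\leq\sum_kp_kS(\rho_k)-\sum_kp_k\ln p_k.
\end{equation}
The nonnegativity of the relative entropy $D(\rho\|\sigma)$ gives
\begin{equation}\label{Klein}
S(\rho)\leq\Tr\rho(-\ln\sigma).
\end{equation}
If projectors $P_l$ increase to the identity, then
\begin{equation}\label{trunc}
\lim_{l\to\infty}S\bigl(P_l\rho P_l/\Tr P_l\rho\bigr)=S(\rho)\leq+\infty.
\end{equation}
For an oscillator, possibly joined with a finite-dimensional system, $S$ is continuous on each set of states with bounded mean number of quanta. See \cite{H,L,W} for these facts.

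The mutual information is $I(A\!:\!B)_\rho=D(\rho\|\rho_A\otimes\rho_B)$. When $S(\rho_A)<+\infty$ the conditional entropy is defined, following \cite{Kuz}, by $S(A|B)_\rho=S(\rho_A)-I(A\!:\!B)_\rho$.

Let $a$ be the annihilation operator of one mode. The thermal state
$$
\gamma_n=\frac1{n+1}\Bigl(\frac n{n+1}\Bigr)^{a^\dag a}
$$
has entropy $g(n)$, and $\gamma_0$ is the vacuum. For $z\in\CC$ put $\gamma_n(z)=U_z\gamma_nU_z^\dag$, where $U_z=\exp(za^\dag-\bar za)$. Then
\begin{equation}\label{moments}
\Tr a\gamma_n(z)=z,\qquad\Tr a^\dag a\gamma_n(z)=n+|z|^2.
\end{equation}
By displacing the relation $(n+1)a\gamma_n=n\gamma_na$ we obtain
\begin{equation}\label{KMS}
z\gamma_n(z)=(n+1)a\gamma_n(z)-n\gamma_n(z)a.
\end{equation}

Throughout, $A$ is an $m$-mode oscillator and $n\geq0$ is a fixed real number. For $z\in\CC^m$ put $\gamma_n(z)=\gamma_n(z_1)\otimes\dots\otimes\gamma_n(z_m)$. Let $X$ be a random vector in $\CC^m$ with law $\mu$, and let $\omega$ be a random state of a system $B$ on the same probability space. We write
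$$
\Omega(\mu)=\Omega(X)\doteq\E\,\gamma_n(X),\qquad\Omega(X,\omega)\doteq\E\,[\gamma_n(X)\otimes\omega].
$$
The states $\Omega(\mu)$ form a quasi-classical set in the sense of \cite[Section 3.1]{AFW}. For $n=0$ it is the set of all classical states. The letter $\zeta$ denotes a vector of $m$ independent centered circular complex Gaussian variables with $\E|\zeta_j|^2=1$, so that $\Omega(r\zeta)=\gamma_{n+r^2}^{\otimes m}$.

For probability measures on $\CC^m$ the quadratic Wasserstein distance is
$$
W_2(\mu,\nu)\doteq\min\,(\E|X-Y|^2)^{1/2}\in[0,+\infty],
$$
where $|\cdot|$ is the Euclidean norm and the minimum is over all pairs $(X,Y)$ with marginal laws $\mu$ and $\nu$. Finite second moments are not assumed.

We will use the following functions of $r>0$:
\begin{equation}\label{fun}
\begin{gathered}
N=n+r^2,\qquad G=g(N),\qquad\beta=\ln(1+1/N),\\
\xi=\frac{r^2}{N(N+1)},\qquad\psi=r\beta,\qquad\theta=r^2\beta.
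\end{gathered}
\end{equation}
By continuity $G(0)=g(n)$ and $\psi(0)=\theta(0)=0$. Differentiation in $r$ gives
\begin{equation}\label{der}
G'=2\psi,\qquad\psi'=\beta-2\xi,\qquad\theta'=2r(\beta-\xi).
\end{equation}
Since $\beta>1/(N+1)\geq\xi$, the function $\theta$ increases strictly, from $0$ to $1$. Define
\begin{equation}\label{Gamma}
\Gamma_n(\delta)\doteq\sup_{r\geq0}\,[G(r+\delta)-G(r)],\qquad\kappa_n\doteq2\max_{r>0}\psi(r).
\end{equation}

\begin{lemma}\label{calc}
For each $\delta>0$ there is a unique $r_\delta>0$ with $\psi(r_\delta+\delta)=\psi(r_\delta)$. The supremum in (\ref{Gamma}) is attained at $r_\delta$, and $\psi(r+\delta)>\psi(r)$ for $r<r_\delta$. Moreover, $\Gamma_n(\delta)\leq\kappa_n\delta$ and $\Gamma_n(\delta)/\delta\to\kappa_n$ as $\delta\to0$.
\end{lemma}

\begin{proof}
The sign of $\psi'$ is that of $N(N+1)\beta-2(N-n)$. As a function of $N$ this expression is strictly concave, since its second derivative is $2\beta-\frac1N-\frac1{N+1}<0$. It is positive just to the right of $N=n$ and tends to $-\infty$. So there is $r_*>0$ such that $\psi$ increases strictly on $[0,r_*]$ and decreases strictly on $[r_*,+\infty)$.

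Hence $\psi(r+\delta)-\psi(r)$ is positive for $r\leq\max\{0,r_*-\delta\}$, negative for $r\geq r_*$, and strictly decreasing in between. All the claims now follow from $G'=2\psi$.
\end{proof}

For $n=0$ the equation $\psi'=0$ reads $\beta=2(1-e^{-\beta})$. If $b=1.5936\ldots$ is its positive root, then $r_*^2=2/b-1\approx0.255$ and
$$
\kappa_0=2\sqrt{b(2-b)}=1.609\ldots
$$

\section{Transport of representing measures}

\subsection{Basic lemmas}

Consider a finite ensemble $\{p_k,\vartheta_k\}$ of states on a Hilbert space $\HH$, with all $p_k>0$ and a faithful average state $\rho=\sum_i\lambda_i|\varphi_i\rangle\langle\varphi_i|$. Matrix elements are taken in the eigenbasis of $\rho$, that is, $M_{ij}=\langle\varphi_i|M|\varphi_j\rangle$. For complex vectors $u=(u_k)$ and $v=(v_k)$ put
$$
(v,u)\doteq\sum_kp_k\bar v_ku_k,\qquad\|u\|^2\doteq(u,u),\qquad T(u)\doteq\sum_kp_ku_k\vartheta_k.
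$$

The first lemma is a form of the operator Schwarz inequality of Lieb and Ruskai \cite{LR}. We include a proof that works in infinite dimensions.

\begin{lemma}\label{Schwarz}
For any $u$ and any $t\in[0,1]$,
$$
\sum_{i,j}\frac{|T(u)_{ij}|^2}{\lambda_i^t\lambda_j^{1-t}}\leq\|u\|^2.
$$
\end{lemma}

\begin{proof}
In the space $\bigoplus_k\HH$ take the vectors
$$
\Phi_j=\lambda_j^{-1/2}\bigoplus_k\sqrt{p_k\vartheta_k}\,\varphi_j,\qquad\Psi_i=\bigoplus_k\bar u_k\sqrt{p_k\vartheta_k}\,\varphi_i.
$$
The $\Phi_j$ are orthonormal, $\langle\Psi_i|\Phi_j\rangle=\lambda_j^{-1/2}T(u)_{ij}$, and $\sum_i\|\Psi_i\|^2=\|u\|^2$. Bessel's inequality gives the case $t=0$. The case $t=1$ follows from $T(u)^\dag=T(\bar u)$. For the other values use $\lambda_i^{-t}\lambda_j^{t-1}\leq t/\lambda_i+(1-t)/\lambda_j$.
\end{proof}

In the rest of this subsection we work in the \emph{regular case}. This means that $m=1$, $n>0$, $\dim\HH_B<+\infty$ and
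$$
\vartheta_k=\gamma_n(z_k)\otimes\omega_k
$$
with faithful states $\omega_k$. We fix $p_k$ and $\omega_k$, and regard the average state $\rho=\rho(z)$ as a function of $z=(z_k)$. The operator $a\otimes I_B$ is denoted by $a$.

\begin{lemma}\label{grad}
In the regular case the following holds.

\noindent\textup{A)} For any $v$,
\begin{equation}\label{abs}
\sum_{i,j}|a_{ij}|\,|T(v)_{ij}|\,(1+|\ln\lambda_i|+|\ln\lambda_j|)<+\infty.
\end{equation}
Hence there is a unique vector $F=(F_k)$ such that
\begin{equation}\label{F}
(v,F)=\sum_{i,j}a_{ij}\overline{T(v)_{ij}}\,\ln\frac{\lambda_i}{\lambda_j}\qquad\text{for all }v.
\end{equation}

\noindent\textup{B)} $S(\rho(z+v))\leq S(\rho(z))+2\re(v,F)+o(\|v\|)$ as $v\to0$.
\end{lemma}

\begin{proof}
A) Put $H=a^\dag a+I$. All the moments $\Tr H^l\rho$ are finite, so the vectors $\varphi_i$ lie in the domains of all powers of $H$. The numbers $h_i=H_{ii}\geq1$ satisfy
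$$
\sum_i|a_{ij}|^2\leq h_j,\qquad\sum_j|a_{ij}|^2=h_i,\qquad\sum_i\lambda_ih_i^3\leq\Tr H^3\rho<+\infty,
$$
where the last relation uses Jensen's inequality. The Cauchy-Schwarz inequality and Lemma \ref{Schwarz} with $t=0$ and $t=1$ give
$$
\sum_{i,j}|a_{ij}|\,|T(v)_{ij}|\,(h_i+h_j)\leq2\|v\|\,(\Tr H^3\rho)^{1/2}.
$$
Next, $\rho\geq p_1\vartheta_1$, and $-\ln\vartheta_1$ equals $\ln(1+1/n)(a-z_1)^\dag(a-z_1)$ plus a bounded operator. By operator monotonicity of the logarithm there is a constant $c$ such that
\begin{equation}\label{form}
0\leq-\ln\rho\leq-\ln(p_1\vartheta_1)\leq cH
\end{equation}
as quadratic forms. In particular $|\ln\lambda_i|\leq ch_i$, which proves (\ref{abs}).

B) Let $f(v)=\Tr\rho(z+v)(-\ln\rho)$. By (\ref{Klein}) we have $S(\rho(z+v))\leq f(v)$, with equality at $v=0$. It suffices to differentiate $f$ at zero.

By (\ref{form}) the operator $C=(-\ln\rho)^{1/2}H^{-1/2}$ is bounded, and
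$$
f(v)=\Tr C\,[H^{1/2}\rho(z+v)H^{1/2}]\,C^\dag.
$$
The operator in brackets is a smooth function of $v$ in the trace norm. Indeed, $H^l\gamma_n^{1/2}$ is a Hilbert-Schmidt operator for every $l$, and the displacements act smoothly on operators with this property. The differential of $\rho(z+v)$ at zero is $[a^\dag,T(v)]$ plus its adjoint. Taking the trace in the basis $\{\varphi_i\}$, we find that the differential of $f$ is
$$
2\re\sum_i(-\ln\lambda_i)\,[a^\dag,T(v)]_{ii}=2\re\sum_{i,j}\overline{a_{ij}}\,T(v)_{ij}\ln\frac{\lambda_i}{\lambda_j}=2\re(v,F).
$$
The rearrangement is justified by (\ref{abs}).
\end{proof}

The next lemma is the main step. Its parameter $r$ is arbitrary and need not be related to the ensemble.

\begin{lemma}\label{key}
In the regular case $(z,F)$ is real, and for every $r>0$
\begin{equation}\label{key+}
\frac{\beta-\xi}{\beta^2}\,\|F\|^2-\frac{\beta-2\xi}{\beta}\,(z,F)\leq\xi r^2,
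\end{equation}
where $\beta=\beta(r)$ and $\xi=\xi(r)$ are defined in (\ref{fun}).
\end{lemma}

\begin{proof}
Put $q=e^{-\beta}=N/(N+1)$, $\,s_{ij}=\ln(q\lambda_i/\lambda_j)$ and $u=F-\beta z$. By (\ref{moments}), $(v,z)=\sum_{i,j}a_{ij}\overline{T(v)_{ij}}$. Together with (\ref{F}) this gives
\begin{equation}\label{vu}
(v,u)=\sum_{i,j}a_{ij}s_{ij}\overline{T(v)_{ij}}\qquad\text{for all }v,
\end{equation}
and the series converges absolutely.

Take first $v=z$. By (\ref{KMS}) we have $T(z)=(n+1)a\rho-n\rho a$, so
\begin{equation}\label{zu}
(z,u)=\sum_{i,j}|a_{ij}|^2s_{ij}\bigl((n+1)\lambda_j-n\lambda_i\bigr).
\end{equation}
In particular $(z,F)$ is real.

Now take $v=u$ in (\ref{vu}). The Cauchy-Schwarz inequality and Lemma \ref{Schwarz} give
\begin{equation}\label{ut}
\|u\|^2\leq\sum_{i,j}|a_{ij}|^2s_{ij}^2\,\lambda_i^t\lambda_j^{1-t},\qquad0\leq t\leq1.
\end{equation}
We integrate (\ref{ut}) against the nonnegative weight
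$$
w(t)=\bigl[(n+1)(1-t)+nt/q\bigr]\,q^t.
$$
For $x,y>0$ and $s=\ln(qx/y)$ one has the identity
\begin{equation}\label{id}
s^2\int_0^1w(t)\,x^ty^{1-t}dt=\frac{r^2}{N}\,(qx-y)-s\bigl((n+1)y-nx\bigr).
\end{equation}
To check it, use $q^tx^ty^{1-t}=ye^{ts}$, $\;n+1-n/q=r^2/N$ and
$$
s^2\int_0^1(1-t)e^{ts}dt=e^s-1-s,\qquad s^2\int_0^1te^{ts}dt=se^s-e^s+1.
$$
With $x=y=1$ identity (\ref{id}) shows that $\int_0^1w(t)dt=(\beta-\xi)/\beta^2$.

By (\ref{moments}) and the relation $aa^\dag=a^\dag a+I$,
$$
\sum_{i,j}|a_{ij}|^2\lambda_j=n+\|z\|^2,\qquad\sum_{i,j}|a_{ij}|^2\lambda_i=n+1+\|z\|^2.
$$
Therefore
\begin{equation}\label{energy}
\frac{r^2}{N}\sum_{i,j}|a_{ij}|^2(q\lambda_i-\lambda_j)=\xi\,(r^2-\|z\|^2).
\end{equation}
The terms in (\ref{ut}) are nonnegative, so they can be integrated one by one. Using (\ref{id}) with $x=\lambda_i$, $y=\lambda_j$, and then (\ref{zu}) and (\ref{energy}), we obtain
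$$
\frac{\beta-\xi}{\beta^2}\,\|F-\beta z\|^2\leq\xi\,(r^2-\|z\|^2)-(z,F-\beta z).
$$
Both sides contain the term $(\beta-\xi)\|z\|^2$. Cancelling it gives (\ref{key+}).
\end{proof}

\subsection{General results}

Now $m\geq1$, $n\geq0$ and the system $B$ are arbitrary. The random vectors $X,Y$ in $\CC^m$ and the random state $\omega$ of $B$ may have any joint distribution.

\begin{theorem}\label{basic}
Let $0<r_0<r_1$. Put $\psi_i=\psi(r_i)$, $\theta_i=\theta(r_i)$ and $\Delta=\theta_1-\theta_0>0$. Then
\begin{equation}\label{basic+}
S(\Omega(X,\omega))\leq S(\Omega(Y,\omega))+m\bigl[G(r_1)-G(r_0)-\Delta\bigr]+\frac{\E|\psi_1X-\psi_0Y|^2}{\Delta},
\end{equation}
where the value $+\infty$ is allowed on both sides. Equality holds if $X=r_1\zeta$, $Y=r_0\zeta$ and $\omega$ is independent of $\zeta$.
\end{theorem}

\begin{proof}
The case of equality is checked by substitution. We prove the inequality in four steps.

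\emph{Step 1: the regular case.} Let $m=1$, $n>0$ and $\dim\HH_B<+\infty$. Let $(X,Y,\omega)$ take finitely many values $(x_k,y_k,\omega_k)$ with probabilities $p_k>0$, all the $\omega_k$ being faithful. Define
$$
u=\frac{\psi_1x-\psi_0y}{\Delta},\qquad c=\psi_0y-\theta_0u=\psi_1x-\theta_1u,\qquad z(r)=ru+\frac{c}{\psi(r)}.
$$
Then $z(r_0)=y$ and $z(r_1)=x$. By (\ref{der}),
$$
z'=u-\frac{\psi'}{\psi}\,(z-ru)=\frac{2(\beta-\xi)}{\beta}\,u-\frac{\beta-2\xi}{r\beta}\,z.
$$
Let $F$ be the vector of Lemma \ref{grad} at the point $z(r)$. By part B of that lemma, the upper right Dini derivative of $r\mapsto S(\rho(z(r)))$ is at most $2\re(z',F)$. We use $\beta>\xi$, the inequality $2\re(u,F)\leq r\beta\|u\|^2+\|F\|^2/(r\beta)$ and Lemma \ref{key} to get
\begin{align*}
2\re(z',F)&\leq2r(\beta-\xi)\|u\|^2+\frac2r\left[\frac{\beta-\xi}{\beta^2}\,\|F\|^2-\frac{\beta-2\xi}{\beta}\,(z,F)\right]\\
&\leq2r(\beta-\xi)\|u\|^2+2r\xi\\
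&=G'+(\|u\|^2-1)\,\theta'.
\end{align*}
So the function
$$
r\mapsto S(\rho(z(r)))-G(r)-(\|u\|^2-1)\,\theta(r)
$$
has a nonpositive upper right Dini derivative at every point of $[r_0,r_1)$. It is continuous, because the energy is bounded along the path. Hence it is non-increasing. Comparing its values at $r_0$ and $r_1$ gives (\ref{basic+}).

\emph{Step 2: arbitrary finite ensembles, $m=1$.} For finite-dimensional $B$, the conditions that $n>0$ and that the $\omega_k$ are faithful are removed by a limit. Here we use the continuity of $S$ under bounded energy and the continuity in $n$ of the functions (\ref{fun}).

For infinite-dimensional $B$ take finite rank projectors $P_l$ increasing to $I_B$. Compress both states by $I_A\otimes P_l$ and normalize them. For large $l$ the resulting states have the same form, with $\omega_k$ replaced by $P_l\omega_kP_l/\Tr P_l\omega_k$ and with common probabilities proportional to $p_k\Tr P_l\omega_k$. These probabilities tend to $p_k$. By (\ref{trunc}), inequality (\ref{basic+}) passes to the limit.

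\emph{Step 3: arbitrary distributions, $m=1$.} Write $\rho=\Omega(X,\omega)$ and $\sigma=\Omega(Y,\omega)$. Take independent copies $(X^{(k)},Y^{(k)},\omega^{(k)})$ of $(X,Y,\omega)$ and form the random states
$$
\rho_l=\frac1l\sum_{k=1}^l\gamma_n(X^{(k)})\otimes\omega^{(k)},\qquad\sigma_l=\frac1l\sum_{k=1}^l\gamma_n(Y^{(k)})\otimes\omega^{(k)}.
$$
By (\ref{Klein}), $\E S(\sigma_l)\leq\E\,\Tr\sigma_l(-\ln\sigma)=S(\sigma)$. Apply Step 2 to each realization and take expectations. This shows that $\E S(\rho_l)$ does not exceed the right hand side of (\ref{basic+}).

By the strong law of large numbers in the separable Banach space of trace class operators, $\rho_l\to\rho$ almost surely. The lower semicontinuity of $S$ and Fatou's lemma give $S(\rho)\leq\liminf_l\E S(\rho_l)$, as required.

\emph{Step 4: several modes.} Put $Z^j=(X_1,\dots,X_j,Y_{j+1},\dots,Y_m)$, so that $Z^0=Y$ and $Z^m=X$. The vectors $Z^j$ and $Z^{j-1}$ differ only in the $j$-th mode. Regard all the other modes as a part of $B$. Step 3 then gives
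$$
S(\Omega(Z^j,\omega))\leq S(\Omega(Z^{j-1},\omega))+G(r_1)-G(r_0)-\Delta+\frac{\E|\psi_1X_j-\psi_0Y_j|^2}{\Delta}.
$$
Chaining these inequalities for $j=1,\dots,m$ proves (\ref{basic+}).
\end{proof}

We can now answer the question of the Introduction.

\begin{theorem}\label{main}
Let $\delta\geq0$, and let $\Gamma_n$ and $\kappa_n$ be defined in (\ref{Gamma}).

\noindent\textup{A)} If $\,\E|X-Y|^2\leq m\delta^2$ and one of the states $\Omega(X,\omega)$, $\Omega(Y,\omega)$ has finite entropy, then so does the other, and
\begin{equation}\label{main+}
|S(\Omega(X,\omega))-S(\Omega(Y,\omega))|\leq m\Gamma_n(\delta)\leq m\kappa_n\delta.
\end{equation}

\noindent\textup{B)} For all $m$, $n$ and $\delta>0$ the first inequality in (\ref{main+}) is an equality if $X=(r_\delta+\delta)\zeta$, $Y=r_\delta\zeta$ and $\omega$ is a fixed pure state. No constant smaller than $\kappa_n$ works for all $\delta$.
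\end{theorem}

\begin{remark}
If $\E|X_j-Y_j|^2\leq\delta_j^2$ for each $j$, then the one-mode case, applied as in Step 4 above, gives the bound $\sum_j\Gamma_n(\delta_j)$. It is attained by products of thermal states.
\end{remark}

\begin{proof}
The case $\delta=0$ is trivial. Otherwise apply Theorem \ref{basic} with $r_0=r_\delta$ and $r_1=r_\delta+\delta$. By Lemma \ref{calc},
$$
\psi_0=\psi_1,\qquad\Delta=\psi_0\delta,\qquad G(r_1)-G(r_0)=\Gamma_n(\delta).
$$
The last term in (\ref{basic+}) is at most $m\psi_0^2\delta^2/\Delta=m\Delta$. Hence
$$
S(\Omega(X,\omega))\leq S(\Omega(Y,\omega))+m\Gamma_n(\delta).
$$
The same holds with $X$ and $Y$ interchanged, which proves A. Part B follows from $S(\Omega(r\zeta))=mG(r)$ and Lemma \ref{calc}.
\end{proof}

\section{Applications to characteristics of quantum oscillators}

\subsection{The von Neumann entropy}

Take a trivial system $B$ and an optimal coupling in Theorem \ref{main}. This gives the exact modulus of continuity of the entropy. For $n=0$ it is inequality (\ref{intro}).

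\begin{corollary}\label{S-CB}
Let $\mu$ and $\nu$ be probability measures on $\CC^m$ such that $S(\Omega(\mu))$ and $W_2(\mu,\nu)$ are finite. Then
$$
|S(\Omega(\mu))-S(\Omega(\nu))|\leq m\Gamma_n\!\left(\frac{W_2(\mu,\nu)}{\sqrt m}\right)\leq\kappa_n\sqrt m\,W_2(\mu,\nu).
$$
For each value of the distance the first bound is attained by two Gaussian measures. The Lipschitz constant $\kappa_n\sqrt m$ is optimal.
\end{corollary}

\begin{remark}
For classical states there is no Lipschitz bound in the Wasserstein distance of order one. Let $m=1$ and $n=0$. The measure with masses $1-p$ at $z=0$ and $p$ at $z=1$ is at distance $p$ from the point mass at $0$. The entropy of the corresponding state is asymptotic to $(1-e^{-1})\,p\ln(1/p)$ as $p\to0$.
\end{remark}

For states of small entropy Corollary \ref{S-CB} can be refined to a local lower bound that is optimal among bounds depending on the state only through its entropy. Let $\Phi_\eta$ be the quantum-limited attenuator, which maps $\gamma_0(z)$ to $\gamma_0(\sqrt\eta\,z)$, $0<\eta\leq1$. We need the inequality
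\begin{equation}\label{MOE}
S(\Phi_\eta^{\otimes m}(\varrho))\geq m\,g\bigl(\eta\,g^{-1}(S(\varrho)/m)\bigr).
\end{equation}
For $m=1$ and any state $\varrho$, including states of infinite entropy, it is a theorem of De Palma, Trevisan and Giovannetti \cite[Theorem 1]{DTG}. For $m>1$ and states of finite mean energy it is established in the recent preprint \cite{EPnI}. That preprint is used here only for the middle line of (\ref{LLB+}) with $m>1$.

\begin{proposition}\label{S-LLB}
Let $n=0$ and $\delta>0$. Let $\rho=\Omega(\mu)$ have finite entropy $mg(t^2)$, $t\geq0$. If $m>1$, assume also that $\rho$ has finite mean energy.

\noindent\textup{A)} Every state $\sigma=\Omega(\nu)$ with $W_2(\mu,\nu)\leq\sqrt m\,\delta$ satisfies
\begin{equation}\label{LLB+}
\frac{S(\sigma)}m\geq
\begin{cases}
0&\text{if }\;t\leq\delta,\\
g((t-\delta)^2)&\text{if }\;\delta<t\leq r_\delta+\delta,\\
g(t^2)-\Gamma_0(\delta)&\text{if }\;t>r_\delta+\delta.
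\end{cases}
\end{equation}

\noindent\textup{B)} For all $m$, $t$ and $\delta$, the right hand side is the infimum of $S(\sigma)/m$ over all such pairs $\rho,\sigma$.
\end{proposition}

\begin{proof}
A) The first line is trivial and the third is Corollary \ref{S-CB}. Suppose that the second fails. Then $S(\sigma)\leq mG(s)$ for some $s\in(0,t-\delta)$. Put $r_1=s+\delta$. As $s<r_\delta$, Lemma \ref{calc} gives
$$
\theta(s)<s\psi(r_1)<\theta(r_1).
$$
So there is $r_0\in(s,r_1)$ with $\theta(r_0)=s\psi(r_1)$.

Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$, and put $Y'=(r_0/s)Y$. In the notation of Theorem \ref{basic} we have $\psi_0Y'=\psi_1Y$ and $\Delta=\psi_1\delta$. That theorem, applied to $X$ and $Y'$, gives
$$
S(\rho)\leq S(\Omega(Y'))+m[G(r_1)-G(r_0)].
$$
Since $\sigma=\Phi_\eta^{\otimes m}(\Omega(Y'))$ with $\eta=s^2/r_0^2$, inequality (\ref{MOE}) implies $S(\Omega(Y'))\leq mG(r_0)$. For $m>1$ it applies because $X$, and therefore $Y'$, has a finite second moment. Thus $S(\rho)\leq mG(r_1)<mG(t)$, a contradiction.

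B) In the first two cases take $X=t\zeta$ and $Y=\max\{t-\delta,0\}\zeta$.

In the third case choose an integer $d$ with $\ln d>m[G(t)-G(r_\delta+\delta)]$. Let $J$ be independent of $\zeta$, with a distribution $\pi$ on $\{1,\dots,d\}$ of Shannon entropy $H(\pi)$. For a unit vector $e\in\CC^m$ and $L>0$ put $Z_r=r\zeta+LJe$. For fixed $r$,
\begin{equation}\label{far}
S(\Omega(Z_r))=mG(r)+H(\pi)+o(1)\qquad\text{as }L\to+\infty,
\end{equation}
uniformly in $\pi$. The upper estimate is (\ref{LAA}). The lower one follows from the Holevo bound and Fano's inequality, since heterodyne measurement recovers $J$ with maximal error probability tending to zero.

By (\ref{far}) and continuity in $\pi$, for each large $L$ we can choose $\pi$ so that $\rho=\Omega(Z_{r_\delta+\delta})$ has entropy exactly $mG(t)$. The state $\sigma=\Omega(Z_{r_\delta})$ is admissible, and $S(\sigma)=S(\rho)-m\Gamma_0(\delta)+o(1)$ by (\ref{far}).
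\end{proof}

\subsection{Quantum relative entropy}

Theorem \ref{basic} can be written as a data processing inequality with a transport error term. In this form it resembles the classical entropy-cost inequalities for diffusions \cite{BGL} and the shift reduction lemma of \cite{FMTT}.

\begin{proposition}\label{RE}
\textup{A)} Let $X$ and $Y$ have finite second moments, and let $0<r_0<r_1$. Then
$$
D\bigl(\Omega(r_0Y)\,\big\|\,\gamma_{n+r_0^2}^{\otimes m}\bigr)\leq D\bigl(\Omega(r_1X)\,\big\|\,\gamma_{n+r_1^2}^{\otimes m}\bigr)+\frac{\theta_0\theta_1}{\theta_1-\theta_0}\,\E|X-Y|^2.
$$

\noindent\textup{B)} Let $r>0$ and let $\nu_r$ be the law of $r\zeta$. For every probability measure $\mu$ on $\CC^m$,
\begin{equation}\label{RE+}
D\bigl(\Omega(\mu)\,\big\|\,\gamma_{n+r^2}^{\otimes m}\bigr)\leq\frac{\beta(r)}{1-\theta(r)}\,W_2^2(\mu,\nu_r).
\end{equation}
\end{proposition}

\begin{proof}
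A) The explicit form of the thermal state gives
$$
D\bigl(\Omega(rX)\,\big\|\,\gamma_{n+r^2}^{\otimes m}\bigr)=mG(r)-S(\Omega(rX))+\theta(r)\,(\E|X|^2-m).
$$
Apply Theorem \ref{basic} to $r_1X$ and $r_0Y$, and use the identity
$$
\frac{|\theta_1X-\theta_0Y|^2}{\theta_1-\theta_0}-\theta_1|X|^2+\theta_0|Y|^2=\frac{\theta_0\theta_1}{\theta_1-\theta_0}\,|X-Y|^2.
$$

B) We may assume that $W_2(\mu,\nu_r)<+\infty$. Take $r_0=r$ and $X=\zeta$, and let $(rY,r\zeta)$ be an optimal coupling of $\mu$ and $\nu_r$. The relative entropy on the right in A vanishes. Now let $r_1\to+\infty$, so that $\theta_1\to1$.
\end{proof}

\begin{remark}
For $n=0$ joint convexity does not give a finite bound of this type, because distinct coherent states have infinite relative entropy. Translates of $\nu_r$ show that the constant in (\ref{RE+}) cannot be less than $\beta(r)$. So it is asymptotically optimal as $r\to0$.
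\end{remark}

\subsection{Quantum conditional entropy and mutual information}

\begin{proposition}\label{CE}
Let $\rho=\Omega(X,\omega)$ and $\sigma=\Omega(Y,\omega)$, where $B$ is arbitrary, $\E|X-Y|^2\leq m\delta^2$ and $S(\rho_A)<+\infty$. Then
\begin{align*}
|S(A|B)_\rho-S(A|B)_\sigma|&\leq m\Gamma_n(\delta),\\
|I(A\!:\!B)_\rho-I(A\!:\!B)_\sigma|&\leq2m\Gamma_n(\delta).
\end{align*}
The first bound is attained for all $m$, $n$ and $\delta$.
\end{proposition}

\begin{proof}
By Theorem \ref{main}, $S(\sigma_A)$ is finite and differs from $S(\rho_A)$ by at most $m\Gamma_n(\delta)$. So the second bound follows from the first.

Note that $\rho_B=\sigma_B$. For finite-dimensional $B$ the first bound is therefore (\ref{main+}). In general, take channels $\Lambda_l$ on $B$ with finite-dimensional ranges that converge pointwise to the identity, and replace $\omega$ by $\Lambda_l(\omega)$. The marginals on $A$ do not change. The mutual informations converge to the original ones, by monotonicity under local channels and lower semicontinuity. This proves the first bound. It is attained in the example of Theorem \ref{main}B.
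\end{proof}

The mutual information between two groups of modes is treated in the same way. Let $A=A_1A_2$, where $A_i$ has $m_i$ modes, and let both marginal entropies of $\Omega(\mu)$ be finite. Then
$$
|I(A_1\!:\!A_2)_{\Omega(\mu)}-I(A_1\!:\!A_2)_{\Omega(\nu)}|\leq2\kappa_n\sqrt m\,W_2(\mu,\nu).
$$
Indeed, the distances $w_1,w_2$ between the marginal measures satisfy $w_1^2+w_2^2\leq W_2^2(\mu,\nu)$. So $\sqrt{m_1}\,w_1+\sqrt{m_2}\,w_2\leq\sqrt m\,W_2(\mu,\nu)$, and it remains to apply Corollary \ref{S-CB} to the three entropies. We do not claim that the factor $2$ in the bounds for the mutual information is optimal.

\section{Other applications}

\subsection{Coherent-state ensembles in Gaussian channels}

Consider a one-mode phase-insensitive Gaussian channel, which maps $\gamma_0(z)$ to $\gamma_n(kz)$ with $k>0$. Attenuators, amplifiers and additive noise channels are of this form \cite[Ch.~12]{H}. An ensemble of coherent states with amplitude $X$ of law $\mu$ has, at the output of $m$ uses of the channel, the Holevo quantity
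$$
\chi(\mu)=S(\Omega(kX))-mg(n).
$$
If $\chi(\mu)<+\infty$ and $W_2(\mu,\nu)\leq\sqrt m\,\delta$, then Corollary \ref{S-CB} gives the optimal bound
$$
\frac1m\,|\chi(\mu)-\chi(\nu)|\leq\Gamma_n(k\delta).
$$
Thus modulation errors of mean square $\delta^2$ per mode change the Holevo quantity per channel use by at most $\Gamma_n(k\delta)$. This holds for every block length and signal energy, even if the errors depend on the whole codeword.

\subsection{Combining transport with total variation}

Corollary \ref{S-CB} can be inserted into the decomposition used in the proof of \cite[Lemma 2]{AFW}. Let $n=0$, $0<\varepsilon<1$ and
$$
\mu=(1-\varepsilon)\mu'+\varepsilon\mu'',\qquad\nu=(1-\varepsilon)\nu'+\varepsilon\nu'',
$$
where all the measures are probability measures. Assume that $W_2(\mu',\nu')\leq\sqrt m\,\delta$ and $\int|z|^2\mu(dz)\leq mE$. Then
\begin{equation}\label{hybrid}
S(\Omega(\mu))-S(\Omega(\nu))\leq(1-\varepsilon)\,m\Gamma_0(\delta)+\varepsilon m\,g(E/\varepsilon)+h(\varepsilon),
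\end{equation}
where $h$ is the binary entropy.

To see this, note that $\Omega(\mu'')$ has at most $mE/\varepsilon$ quanta on average, so its entropy is at most $mg(E/\varepsilon)$. By (\ref{LAA}),
\begin{align*}
S(\Omega(\mu))&\leq(1-\varepsilon)S(\Omega(\mu'))+\varepsilon m\,g(E/\varepsilon)+h(\varepsilon),\\
S(\Omega(\nu))&\geq(1-\varepsilon)S(\Omega(\nu')).
\end{align*}
Corollary \ref{S-CB} for $\mu'$ and $\nu'$ now gives (\ref{hybrid}).

For $\delta=0$ this is the semicontinuity bound that \cite[Theorem 2B]{AFW} gives for the entropy of classical states. For $\delta>0$ it also covers mutually singular representing measures.

\end{document}
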